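# Convergence Rates of Convex Hierarchies for the Log-Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** To bound the log-partition function of a graphical model from above, one can relax the Gibbs variational principle to locally consistent marginals and replace the entropy by a bound that conditions on $r$ variables. For an Ising model with $n$ spins and coupling matrix $J$, the best known guarantee for this Sherali–Adams hierarchy is an error of order $n\|J\|_F/\sqrt r$, and the correlation rounding theorem behind it cannot be improved. We show that the hierarchy nevertheless converges at rate $1/r$. At every temperature, its error is at most $n\|J\|_F^2/(2r)$, and the constant $1/2$ is sharp. The bound extends to Markov random fields of any order, with no dependence on the alphabet size. We determine the worst-case error for Ising models up to universal constants, for all $\|J\|_F$ and all $r$ up to a constant fraction of $n$. We also identify a norm of $J$ that governs the error of each individual dense model. For the Sherrington–Kirkpatrick model, the hierarchy recovers the free energy per spin if and only if $r=n-o(n)$, with or without sum-of-squares constraints.

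## 1 Introduction

The log-partition function $F=\log\sum_x e^{f(x)}$ is central to inference in graphical models. It enters the likelihood, the evidence used to compare models, and the probability of any event (Wainwright and Jordan, 2008). Since it is intractable in general, it is often replaced by the value of a convex program that bounds it from above. Risteski (2016) introduced a hierarchy of such programs, with values $F_1\ge F_2\ge\dots\ge F$, in which level $r$ has size $n^{O(r)}$. The rate at which $F_r$ approaches $F$ therefore determines the exponent of the cost of a given accuracy. In this paper, we determine that rate.

**Example 1.1.** In the Curie–Weiss model, $x\in\{\pm1\}^n$ and $f(x)=\frac{\beta}{n}\sum_{i<j}x_ix_j$. Take $\beta\in(0,1]$, and suppose that a hidden fair coin shifts the mean of every spin to $\delta$ or to $-\delta$. This raises the expectation of $f$ by about $\beta n\delta^2/2$ and lowers the entropy by about $n\delta^2/2$, so it does not pay. If $\delta^2$ is a small multiple of $1/r$, however, then $r$ spins say little about the coin, and the level-$r$ program charges only a small part of the entropy loss. Its error is then at least of order $n/r$. The available general guarantee is of order $n/\sqrt r$.

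Existing analyses use *correlation rounding*: after conditioning on a suitable set of at most $r$ variables, the average absolute covariance is $O(1/\sqrt r)$. For Ising models, Jain, Koehler and Risteski (2019) deduce that $F_r-F=O(n\|J\|_F/\sqrt r)$. Allen, O'Donnell and Zhou conjectured that the average covariance can be brought down to $O(1/r)$ (Allen and O'Donnell, 2015). Jain et al. refuted this using the Sherrington–Kirkpatrick (SK) model, which closed the natural route to a faster rate. They also asked how many levels convex hierarchies need on the SK model itself.

We obtain the faster rate without improving correlation rounding. Conditioning on a further variable lowers the entropy term of the relaxation. If rounding loses an amount $y$ of the objective, we find a variable that lowers this term by a multiple of $y^2$. Earlier proofs compare the accumulated decrease with the total entropy, which is of order $n$. We compare it with the error that remains, which gives a recursion with solution of order $1/r$. We then show that weak correlations like those of Example 1.1 prevent any further improvement.

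Section 2 defines the hierarchy and gives the upper bounds. Section 3 gives matching lower bounds for individual dense models and in the worst case. It also answers the question about the SK model for the free energy.

### 1.1 Related work

**Convex variational inference.** Upper bounds built from local entropies include tree reweighting (Wainwright et al., 2005) and conditional entropy decompositions (Globerson and Jaakkola, 2007). The closest works to ours are Risteski (2016), who treats dense and low threshold rank models, and Jain et al. (2019), who obtain the Frobenius bound above and extend it to higher orders. We use their relaxation and their rounded distributions. Their rates are $1/\sqrt r$, and we know of no earlier general bound with a faster rate. Augeri (2021) studies the mean-field lower bound on $F$. Koehler et al. (2022) approximate $F$ for approximately low-rank models by Monte Carlo methods.

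**Correlation rounding.** The technique is due to Barak et al. (2011) and Raghavendra and Tan (2012), and Yoshida and Zhou (2014) apply it to dense constraint satisfaction. Rates of order $1/r$ are known for satisfiable instances (Manurangsi and Raghavendra, 2017) and for totally positive distributions (Smirnov, 2026). Our upper bound needs neither condition. The recursion in its proof is familiar from greedy approximation (DeVore and Temlyakov, 1996).

**Lower bounds for hierarchies.** We build pseudo-distributions from signs of locally defined Gaussian vectors, as do Charikar et al. (2009). Ghosh et al. (2020) prove sum-of-squares lower bounds of degree $n^{\Omega(1)}$ for the ground state of the SK model, a problem with no entropy term.

### 1.2 Notation

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $n\ge k\ge2$. A Markov random field of order $k$ is the distribution $P(x)=e^{f(x)-F}$ on $\Sigma^n$, where
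$$f(x)=\sum_{i=1}^n h_i(x_i)+\sum_{E\subseteq[n],\,|E|=k}f_E(x_E).$$
We write $w_E:=\max|f_E|$. For $k=2$, $W$ is the symmetric matrix with entries $w_{\{i,j\}}$ and zero diagonal. An Ising model has $\Sigma=\{\pm1\}$ and $f(x)=\frac12x^\top Jx+h^\top x$, with $J$ symmetric and zero on the diagonal.

Entropy $H$ and mutual information $I$ are in nats. For a distribution $\nu$ on $\Sigma^n$, let
$$L(\nu):=\mathbb E_\nu f+H(\nu)=F-\mathrm{KL}(\nu\,\|\,P).$$
For $m\in[-1,1]^n$, $H(m)$ is the entropy of the product distribution on $\{\pm1\}^n$ with mean $m$. For a matrix $C$, $C_j$ is row $j$ and $C_T$ is the principal submatrix indexed by a set $T$. We write $\|\cdot\|$ for the Euclidean norm and $\langle J,C\rangle:=\sum_{i,j}J_{ij}C_{ij}$. Proofs are collected in Appendix A.

## 2 Relaxations of the log-partition function

### 2.1 Definitions and an example

A *pseudo-distribution* $\mu$ of locality $\ell$ is a family of distributions $\mu_T$ on $\Sigma^T$, $|T|\le\ell$, that agree on their common marginals. Expectations and entropies involving at most $\ell$ variables are then well defined. We write $\tilde{\mathbb E}f$ for the sum of the expectations of the terms of $f$.

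**Definition 2.1 (The hierarchy; Risteski, 2016; Jain et al., 2019).** Let $r\ge k-1$. For $\mu$ of locality $r+k$ and $|S|\le r$, let
$$H_S(\mu):=H(X_S)+\sum_{i\notin S}H(X_i\mid X_S),\qquad V_r(\mu):=\tilde{\mathbb E}f+\min_{|S|\le r}H_S(\mu).$$
The level-$r$ value is $F_r:=\max_\mu V_r(\mu)$.

Conditional entropy is concave, so this is a convex program. Let $F_r^\circ$ be the maximum of $V_r$ over genuine distributions on $\Sigma^n$. Since $H(P)\le H_S(P)$,
$$F\le F_r^\circ\le F_r.$$
Adding valid constraints on $\mu$, such as sum-of-squares constraints of any degree, gives a value between $F_r^\circ$ and $F_r$. A lower bound on $F_r^\circ-F$ therefore applies to all such strengthenings.

To round $\mu$ at a set $S$, draw $X_S$ from $\mu_S$ and then draw the other coordinates independently from their conditional laws given $X_S$. Call the resulting distribution $\nu_S$. Its entropy is exactly $H_S(\mu)$.

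For pairwise models, we measure the couplings in the following norm.

**Definition 2.2 (Dual row norm).** For symmetric $J$, let
$$\|J\|_\star:=\max\big\{\langle J,C\rangle:\ C=C^\top,\ \|C_j\|\le1\text{ for all }j\big\}.$$

The norm depends only on the absolute values of the entries. By the Cauchy–Schwarz inequality,
$$\|J\|_\star\le\sum_j\|J_j\|\le\sqrt n\,\|J\|_F,$$
with equality throughout if all rows have the same length.

**Example 1.1 (continued).** Here $J_{ij}=\beta/n$ for $i\ne j$, so $\|J\|_\star^2=n\|J\|_F^2=\beta^2(n-1)$.

### 2.2 Enlarging the conditioning set

Define
$$B:=\tfrac12\|W\|_\star^2\quad\text{if }k=2,\qquad B:=\frac{2(k-1)}{k}\binom{n}{k-1}\sum_Ew_E^2\quad\text{if }k\ge3.$$
The next lemma turns a loss in rounding into a decrease of the entropy term.

**Lemma 2.3 (One step).** Let $\mu$ have locality $r+k$, and let $|S|\le r-k+1$. There is a set $U$ of size $k-1$ such that
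$$\big(\tilde{\mathbb E}f-\mathbb E_{\nu_S}f\big)^2\le B\,\big(H_S(\mu)-H_{S\cup U}(\mu)\big).$$

Iterating the lemma gives our main result.

**Theorem 2.4 (Rate of convergence).** Let $t:=\lfloor r/(k-1)\rfloor$. For every $\mu$ of locality $r+k$, there is a set $S$ with $|S|\le r-k+1$ such that
$$V_r(\mu)-L(\nu_S)\le\min\Big\{\frac Bt,\ \sqrt{\frac{Bn\log q}{t}}\Big\}.$$
For an optimal $\mu$, the left-hand side equals $F_r-F+\mathrm{KL}(\nu_S\|P)$. In particular, every Ising model satisfies
$$F_r-F\le\frac{\|J\|_\star^2}{2r}\le\frac{n\|J\|_F^2}{2r}.$$

The second term of the minimum recovers the earlier rate. The first is smaller whenever the second is below the total entropy $n\log q$, and it does not depend on $q$. For Ising models, an error of $\varepsilon$ per spin is reached at level $\lceil\|J\|_F^2/(2\varepsilon)\rceil$, where earlier bounds required order $\|J\|_F^2/\varepsilon^2$.

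Semidefinite constraints let one discard part of the spectrum of $J$. Let $F_r^+$ be the maximum of $V_r$ over those $\mu$ whose conditional covariance matrices given $X_S=x_S$, $|S|\le r$, are positive semidefinite. Sum-of-squares pseudo-distributions of degree $2r+4$ have this property, and $F_r^\circ\le F_r^+\le F_r$.

**Corollary 2.5 (Semidefinite constraints).** Consider an Ising model, let $\theta\ge0$, and let $s_\theta^2:=\sum_i(\lambda_i-\theta)_+^2$, where the $\lambda_i$ are the eigenvalues of $J$. Then
$$F_r^+-F\le\frac{\theta n}{2}+\frac{s_\theta\sqrt n}{2}+\frac{ns_\theta^2}{2r}.$$

## 3 Bounding the error from below

### 3.1 Hiding weak correlations

We now consider Ising models. Adding small correlations to a product distribution changes $\tilde{\mathbb E}f$ at first order, but changes the entropy term only at second order.

**Lemma 3.1 (Gaussian perturbation).** Let $m\in[-\bar m,\bar m]^n$ with $\bar m<1$. Let $K$ be symmetric with zero diagonal, with $J_{ij}K_{ij}\ge0$ for all $i,j$ and $K_T\succeq-\frac12\mathrm{Id}$ for all $|T|\le r+2$. Then some $\mu$ of locality $r+2$ satisfies
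$$\tilde{\mathbb E}f\ge f(m)+\eta\langle J,K\rangle,\qquad\min_{|S|\le r}H_S(\mu)\ge H(m)-2r\max_j\|K_j\|^2.$$
Here $\eta>0$ depends only on $\bar m$, and $\eta=1/\pi$ for $\bar m=0$. If $K\succeq-\frac12\mathrm{Id}$, then $\mu$ is a genuine distribution.

### 3.2 Matching the bound on every dense model

The next result holds for each dense model separately, on either side of any phase transition.

**Theorem 3.2 (Dense models).** For every $a>0$, there is $c_a>0$ with the following property. If $|J_{ij}|\le a/n$ and $|h_i|\le a$ for all $i,j$, then for every $r\ge1$:

(i) $F_r-F\ge c_a\|J\|_\star^2/r-2\|J\|_\star$.

(ii) $F_r^\circ-F\ge c_a\lambda^4n/r-2\|J\|_\star$, where $\lambda\ge0$ is the largest eigenvalue of $J$.

By (i) and Theorem 2.4,
$$\frac{c_a\|J\|_\star^2}{2r}\le F_r-F\le\frac{\|J\|_\star^2}{2r}\qquad\text{for }1\le r\le c_a\|J\|_\star/4.$$
For Example 1.1, this range extends to order $\sqrt n$.

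Part (ii) shows when semidefinite constraints help. Fix $r$ and consider a sequence of such models with $n\to\infty$, so that $\|J\|_\star\le a\sqrt n$. If $\lambda\to0$, Corollary 2.5 with $\theta=\lambda$ gives an error of $o(n)$ already at level one. If $\lambda$ is bounded away from zero, the error is of order $n/r$ whatever valid constraints are added.

### 3.3 Determining the worst case

**Theorem 3.3 (Worst-case error).** There is a universal $c>0$ such that, for all $s>0$ and $1\le r\le cn$,
$$c\,n\min\Big\{\frac{s^2}{r},\frac{s}{\sqrt r}\Big\}\ \le\ \sup_{\|J\|_F\le s,\ h\in\mathbb R^n}(F_r-F)\ \le\ n\min\Big\{\frac{s^2}{r},\frac{s}{\sqrt r}\Big\}.$$
For $s^2\le r$, the lower bound also holds for $F_r^\circ-F$.

The rate $1/\sqrt r$ is thus correct up to level $\|J\|_F^2$, and the rate $1/r$ takes over from there.

The theorem also shows that the bound $B/t$ has the right order for each fixed $k$. An Ising model can be written as a field of order $k$ by setting $f_E:=\binom{n-2}{k-2}^{-1}\sum_{\{i,j\}\subseteq E}J_{ij}x_ix_j$. This leaves $F$ and $F_r^\circ$ unchanged, and the Cauchy–Schwarz inequality gives $B\le(k-1)^2n\|J\|_F^2/2$.

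For $k=2$, the constant is optimal as well.

**Proposition 3.4 (Sharp constant).** In Example 1.1 with $\beta=1$, where Theorem 2.4 gives $F_r-F\le n/(2r)$,
$$\liminf_{n\to\infty}\frac{F_r^\circ-F}{n}\ge\frac{1-O(r^{-1/3})}{2r}.$$

### 3.4 Relaxing a spin glass

The SK model at inverse temperature $\beta>0$ has $h=0$ and $J=\beta A/\sqrt n$. Here $A$ is symmetric, with zero diagonal and independent standard normal entries above it.

**Theorem 3.5 (SK model).** Fix $\beta>0$ and let $n\to\infty$.

(i) For every $\delta\in(0,1)$, there is $c>0$ such that, with probability tending to one, $F_r^\circ-F\ge cn$ for all $1\le r\le(1-\delta)n$.

(ii) There is a universal $C$ such that, with probability tending to one, $F_r-F\le C\beta^2(n-r)$ for all $n/2\le r<n$.

(iii) If $r=o(n)$, then $\frac1n\max_\mu\tilde{\mathbb E}f\to\infty$ in probability, where $\mu$ ranges over pseudo-distributions of locality $r+2$. In contrast, $\frac1n\max_xf(x)$ is bounded in probability.

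By (i) and (ii), a sequence of levels $r<n$ gives $(F_r-F)/n\to0$ in probability exactly when $r=n-o(n)$. The same is true after adding sum-of-squares constraints. By (iii), the Sherali–Adams hierarchy needs linearly many levels even to bound the ground state within a constant factor.

## 4 Discussion

We have determined how fast the Sherali–Adams hierarchy converges to the log-partition function. Beyond level $\|J\|_F^2$, the error per spin is quadratically smaller than correlation rounding suggests. Further constraints on the marginals cannot improve this in the worst case, because genuine distributions already attain it.

Our results concern what this convex program certifies. They do not make it the fastest way to approximate $F$. The lower bounds on the free energy use the entropy term of Definition 2.1, and entropy bounds that use the moments globally may behave differently. Theorem 3.5 leaves one part of the question of Jain et al. unanswered here, namely whether sum-of-squares needs linear degree for the ground state of the SK model.

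## Appendix A Proofs

### A.1 Proofs for Section 2

Fix $\mu$. Write $H_S:=H_S(\mu)$ and $e(S):=\tilde{\mathbb E}f-\mathbb E_{\nu_S}f$.

*Proof of Lemma 2.3.* Since $H(X_i\mid X_S)=0$ for $i\in S$, the sum in the definition of $H_S$ may be taken over all $i$. For every $U$ of size $k-1$, this gives
$$H_S-H_{S\cup U}=\Big[\sum_{i\in U}H(X_i\mid X_S)-H(X_U\mid X_S)\Big]+\sum_{i\notin U}I(X_i;X_U\mid X_S).$$
The bracket is nonnegative, and in particular $H_{S\cup U}\le H_S$. Let $D$ be the maximum of the left-hand side over $U$. Then
$$\sum_{i\notin U}I(X_i;X_U\mid X_S)\le D\qquad\text{for all }U\text{ of size }k-1.\tag{A.1}$$
It suffices to show that $e(S)^2\le BD$.

For $|E|=k$, let $\tau_E:=\sum_{i\in E}H(X_i\mid X_S)-H(X_E\mid X_S)$. This is the expected KL divergence from the conditional law of $X_E$ given $X_S$ under $\mu$ to that under $\nu_S$. By Pinsker's and Jensen's inequalities,
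$$|\tilde{\mathbb E}f_E-\mathbb E_{\nu_S}f_E|\le w_E\sqrt{2\tau_E}.\tag{A.2}$$
Single coordinates have the same law under $\mu$ and $\nu_S$, so $|e(S)|\le\sum_Ew_E\sqrt{2\tau_E}$.

Let $k=2$. Then $\tau_{\{i,j\}}=I(X_i;X_j\mid X_S)$. Put $C_{ij}:=\sqrt{2\tau_{\{i,j\}}}$ for $i\ne j$ and $C_{ii}:=0$. By (A.1), each row of $C$ has length at most $\sqrt{2D}$. Hence
$$|e(S)|\le\tfrac12\langle W,C\rangle\le\tfrac12\|W\|_\star\sqrt{2D}=\sqrt{BD}.$$

Let $k\ge3$. Ordering $E$ with first element $j$, the chain rule gives $\tau_E\le\sum_{i\in E\setminus\{j\}}I(X_i;X_{E\setminus\{i\}}\mid X_S)$. Averaging over $j\in E$, summing over $E$, and using (A.1), we obtain
$$\sum_E\tau_E\le\frac{k-1}{k}\sum_{|U|=k-1}\ \sum_{i\notin U}I(X_i;X_U\mid X_S)\le\frac{k-1}{k}\binom n{k-1}D.$$
The Cauchy–Schwarz inequality now gives $e(S)^2\le BD$. ∎

*Proof of Theorem 2.4.* Let $S_0:=\emptyset$. For $u=0,\dots,t-1$, let $S_{u+1}:=S_u\cup U$ with $U$ from Lemma 2.3. The lemma applies because $|S_u|\le u(k-1)\le r-k+1$. Define
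$$L^*:=\max_{u<t}L(\nu_{S_u}),\qquad y_u:=\tilde{\mathbb E}f+H_{S_u}-L^*.$$
The sequence $y_u$ is nonincreasing, and $V_r(\mu)-L^*\le y_t$ because $|S_t|\le r$. It therefore suffices to bound $y_t$, and we may assume that $y_t>0$.

For $u<t$, the identity $H(\nu_{S_u})=H_{S_u}$ gives
$$0<y_u\le\tilde{\mathbb E}f+H_{S_u}-L(\nu_{S_u})=e(S_u).$$
By Lemma 2.3,
$$y_u^2\le B\,(y_u-y_{u+1}).\tag{A.3}$$
In particular $B>0$, and
$$\frac1{y_{u+1}}-\frac1{y_u}=\frac{y_u-y_{u+1}}{y_uy_{u+1}}\ge\frac{y_u-y_{u+1}}{y_u^2}\ge\frac1B.$$
Summing over $u<t$ gives $y_t\le B/t$. Summing (A.3) directly gives $ty_t^2\le B(H_{S_0}-H_{S_t})\le Bn\log q$. The claim for an optimal $\mu$ follows from $L(\nu_S)=F-\mathrm{KL}(\nu_S\|P)$. For Ising models, $t=r$ and $B=\|J\|_\star^2/2$. ∎

*Proof of Corollary 2.5.* Let $\mu$ be feasible and $|S|\le r-1$. Let $C$ be the conditional covariance matrix given $X_S$, averaged over $X_S$. It is positive semidefinite with diagonal entries at most one, and $e(S)=\frac12\langle J,C\rangle$.

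Applying (A.2) to the function $x_ix_j$ gives $C_{ij}^2\le2I(X_i;X_j\mid X_S)$ for $i\ne j$. By (A.1), $\|C\|_F\le\sqrt n+\sqrt{2nD}$. Since $J\preceq\theta\,\mathrm{Id}+(J-\theta\,\mathrm{Id})_+$,
$$e(S)\le\frac{\theta n}2+\frac{s_\theta}2\|C\|_F\le e_0+\sqrt{ns_\theta^2D/2},\qquad e_0:=\frac{\theta n+s_\theta\sqrt n}{2}.$$
Repeat the preceding proof with $L^*+e_0$ in place of $L^*$. Then (A.3) holds with $ns_\theta^2/2$ in place of $B$, so $V_r(\mu)\le F+e_0+ns_\theta^2/(2r)$. ∎

### A.2 Proof of Lemma 3.1

By the chain rule, every pseudo-distribution of locality $r+2$ satisfies, for $|S|\le r$,
$$H_S(\mu)\ge\sum_{i=1}^nH(X_i\mid X_{S\setminus\{i\}})=\sum_{i=1}^nH(X_i)-\sum_{i=1}^nI(X_i;X_{S\setminus\{i\}}).\tag{A.4}$$

Let $z_i$ be the point that a standard normal variable exceeds with probability $(1+m_i)/2$. Then $|z_i|\le\bar z$, where $\bar z$ depends only on $\bar m$ and is zero if $\bar m=0$. For $|T|\le r+2$, draw $G_T\sim N(0,\mathrm{Id}+K_T)$, and let $\mu_T$ be the law of $X_i:=\operatorname{sign}(G_i-z_i)$, $i\in T$. These laws are consistent and have means $m_i$. If $K\succeq-\frac12\mathrm{Id}$, the construction also applies to $T=[n]$ and gives a genuine distribution.

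The condition on $K$ for $|T|=2$ gives $|K_{ij}|\le1/2$. Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. By the identity of Plackett (1954),
$$\operatorname{Cov}(X_i,X_j)=4\int_0^{K_{ij}}\varphi_\rho(z_i,z_j)\,d\rho.$$
For $|\rho|\le1/2$, the integrand is at least $e^{-2\bar z^2}/(2\pi)$. Since $J_{ij}K_{ij}\ge0$,
$$\tilde{\mathbb E}f-f(m)=\frac12\sum_{i\ne j}J_{ij}\operatorname{Cov}(X_i,X_j)\ge\eta\langle J,K\rangle,\qquad\eta:=e^{-2\bar z^2}/\pi.$$

Next, let $|T|\le r$ and $i\notin T$, and write $g:=(K_{ij})_{j\in T}$. Then $\operatorname{Var}(G_i\mid G_T)=1-\xi$, where $\xi=g^\top(\mathrm{Id}+K_T)^{-1}g\le2\|g\|^2$. This variance is at least the smallest eigenvalue of $\mathrm{Id}+K_{T\cup\{i\}}$, so $\xi\le1/2$. By data processing,
$$I(X_i;X_T)\le-\tfrac12\log(1-\xi)\le\xi\le2\sum_{j\in T}K_{ij}^2.$$
Inserting this into (A.4) gives $H_S(\mu)\ge H(m)-2\sum_{j\in S}\|K_j\|^2$. ∎

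### A.3 Proof of Theorem 3.2

We may assume that $J\ne0$. Let $m$ maximize $f(m)+H(m)$ over $[-1,1]^n$, and call the maximum $F^*$.

We first compare $F$ with $F^*$. Given $X_S$, the distribution $\nu_S$ is a product, so $L(\nu_S)\le F^*+|S|\log2$. Theorem 2.4 at level $\lceil\|J\|_\star\rceil$ therefore gives, for every Ising model,
$$F\le F^*+\|J\|_\star\log2+\tfrac12\|J\|_\star\le F^*+2\|J\|_\star.\tag{A.5}$$
This is a variant of the mean-field bound of Augeri (2021). Optimality in each coordinate gives $m_i=\tanh(h_i+(Jm)_i)$, so $|m_i|\le\bar m:=\tanh2a$.

(i) For a probability vector $p$ on $[n]$, let $d_{ij}:=p_i+p_j+2/n$. Choose $p$ to minimize $\Phi:=\sum_{i,j}J_{ij}^2/d_{ij}$, and put $M_{ij}:=J_{ij}/d_{ij}$. Then $\langle J,M\rangle=\Phi$ and $|M_{ij}|\le a/2$.

We have $\partial\Phi/\partial p_j=-2\|M_j\|^2$. First-order optimality on the simplex thus gives, for every $j$,
$$\|M_j\|^2\le\sum_lp_l\|M_l\|^2=\frac12\sum_{i,l}(p_i+p_l)M_{il}^2\le\frac\Phi2.$$
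For symmetric $C$ with rows of length at most one, the Cauchy–Schwarz inequality gives
$$\langle J,C\rangle^2\le\Phi\sum_{i,j}d_{ij}C_{ij}^2=2\Phi\sum_j(p_j+1/n)\|C_j\|^2\le4\Phi.$$
Hence $\Phi\ge\|J\|_\star^2/4$.

Take $\eta$ from Lemma 3.1, and let $\gamma:=\min\{\eta/2,1/(2a)\}$ and $K:=\gamma M/r$. For $|T|\le r+2$, bounding the absolute row sums gives $\|K_T\|_{\rm op}\le(r+1)\gamma a/(2r)\le1/2$. By Lemma 3.1,
$$F_r\ge F^*+\frac{\eta\gamma\Phi}{r}-\frac{\gamma^2\Phi}{r}\ge F^*+\frac{\eta\gamma\|J\|_\star^2}{8r}.$$
Together with (A.5), this proves (i).

(ii) Since $J\ne0$ has trace zero, $0<\lambda\le a$. Let $v$ be a unit eigenvector for $\lambda$. From $\lambda v_i=(Jv)_i$, we get $v_i^2\le a^2/(\lambda^2n)$. Put
$$\sigma:=1-\bar m^2,\qquad\delta^2:=\frac{\sigma^2\lambda^3n}{8ra^2(1+a)}.$$
Then $\delta|v_i|\le\sigma/2\le1-\bar m$. Let $\epsilon$ be a uniform sign and, given $\epsilon$, let the $X_i$ be independent with means $m_i+\epsilon\delta v_i$. For this distribution, $\mathbb Ef=f(m)+\lambda\delta^2/2$.

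Let $|T|\le r$, $i\notin T$, and $\hat\epsilon:=\mathbb E[\epsilon\mid X_T]$. Bounding KL divergences by $\chi^2$ divergences gives
$$I(X_i;X_T)\le\delta^2v_i^2\,\mathbb E[\hat\epsilon^2]/\sigma,\qquad I(X_j;\epsilon)\le\delta^2v_j^2/\sigma.$$
By Pinsker's inequality and conditional independence, $\mathbb E[\hat\epsilon^2]\le2I(\epsilon;X_T)\le2\sum_{j\in T}I(X_j;\epsilon)$. The last sum in (A.4) is therefore at most
$$\frac{2\delta^4ra^2}{\sigma^2\lambda^2n}\le\frac{\lambda\delta^2}4.$$
Thus $F_r^\circ\ge F^*+\lambda\delta^2/4$, and (A.5) gives (ii). ∎

### A.4 Proof of Theorem 3.3

We need one lemma on random matrices, which is also used in Section A.6.

**Lemma A.1 (Gaussian couplings).** There is a universal $C_0$ with the following property. Let $A$ be an $N\times N$ matrix distributed as in Section 3.4, and let $3\le\ell\le N$. With probability tending to one as $N/\ell\to\infty$,
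$$\|A\|_{\rm op}\le C_0\sqrt N,\qquad N^2/2\le\|A\|_F^2\le2N^2,$$
and some pseudo-distribution of locality $\ell$ satisfies
$$\tilde{\mathbb E}\big[\tfrac12X^\top AX\big]\ge\Gamma:=\frac{N^2}{4\pi C_0\sqrt{\ell\log(eN/\ell)}}.$$

*Proof.* For each $T$ and $u>0$, $\|A_T\|_{\rm op}\le C(\sqrt{|T|}+u)$ with probability at least $1-4e^{-u^2}$, for a universal $C$ (Vershynin, 2018, Corollary 4.4.8). Taking $T=[N]$ and $u=\sqrt N$ gives the first claim. The second is the law of large numbers.

Now take $u^2=2\ell\log(eN/\ell)$ and apply a union bound over the at most $(eN/\ell)^\ell$ sets of size $\ell$. With probability at least $1-4(eN/\ell)^{-\ell}$, all $|T|\le\ell$ satisfy $\|A_T\|_{\rm op}\le C_0\sqrt{\ell\log(eN/\ell)}$. The last claim follows from Lemma 3.1 with $J=A$, $h=m=0$, $r=\ell-2$, and $K=A/(2C_0\sqrt{\ell\log(eN/\ell)})$. ∎

*Proof of Theorem 3.3.* The upper bound follows from Theorem 2.4. For the lower bound, we take $h=0$ and treat two ranges of $s$.

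*Case $s^2\le r$.* Let $b:=\lceil4s^2\rceil\le5r$, $d:=\lfloor n/b\rfloor$, and $\beta:=s/\sqrt b\le1/2$. For small $c$, we have $d\ge2$ and $bd\ge n/2$. Form $b$ disjoint blocks of $d$ spins. Let $J_{ij}:=\beta/d$ for distinct spins in the same block, and $J_{ij}:=0$ otherwise. Then $s^2/2\le\|J\|_F^2\le s^2$, and each nonzero row has squared length $\|J\|_F^2/(bd)$.

Let $Y$ be a sum of $d$ independent uniform signs divided by $\sqrt d$, and let $G$ be an independent standard normal variable. Since $\cosh u\le e^{u^2/2}$,
$$\mathbb Ee^{\beta Y^2/2}=\mathbb Ee^{\sqrt\beta GY}\le\mathbb Ee^{\beta G^2/2}=(1-\beta)^{-1/2}.$$
Each block contributes a term of the form $\beta(Y^2-1)/2$ to $f$. Therefore
$$F\le n\log2+\tfrac b2\big(-\log(1-\beta)-\beta\big)\le n\log2+s^2/2.$$

Let $K:=\gamma J$ with $\gamma:=bd/(4\pi r)$. The nonzero entries of $K$ equal $b\beta/(4\pi r)\le1/2$, so the block structure gives $K\succeq-\frac12\mathrm{Id}$. By Lemma 3.1 with $m=0$,
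$$F_r^\circ-n\log2\ge\Big(\frac\gamma\pi-\frac{2r\gamma^2}{bd}\Big)\|J\|_F^2=\frac{bd\,\|J\|_F^2}{8\pi^2r}\ge\frac{ns^2}{32\pi^2r}.$$
For $r\le n/(32\pi^2)$, it follows that $F_r^\circ-F\ge ns^2/(64\pi^2r)$.

*Case $s^2>r$.* Let $\ell:=r+2$ and $N:=R\ell$. Choose the universal integer $R$ so large that the event of Lemma A.1 has positive probability and $C_0N^{3/2}\le\Gamma$. The latter is possible because $\Gamma/N^{3/2}$ is a constant times $\sqrt{R/\log(eR)}$. Fix a matrix $A$ in that event.

For small $c$, we have $N\le n$. Form $N$ groups of $d:=\lfloor n/N\rfloor$ spins, so that $Nd\ge n/2$. Couple each spin of group $u$ to each spin of group $v$ with strength $\theta A_{uv}$, where $\theta:=s/(\sqrt2Nd)$. Then $\|J\|_F\le s$. With $z\in[-1,1]^N$ the vector of group averages,
$$f(x)=\tfrac12\theta d^2z^\top Az\le\theta d^2\Gamma/2,$$
so $F\le n\log2+\theta d^2\Gamma/2$.

Lift the pseudo-distribution of Lemma A.1 by making all spins in a group equal and fixing the ungrouped spins. Its entropy term is nonnegative, so $F_r\ge\theta d^2\Gamma$. Hence, for a universal $c_1>0$,
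$$F_r-F\ge\theta d^2\Gamma/2-n\log2\ge c_1ns/\sqrt r-n\log2.$$
This proves the claim when $s/\sqrt r\ge2/c_1$. When $1<s/\sqrt r<2/c_1$, the model of the first case with $s$ replaced by $\sqrt r$ is admissible. Its error is at least $n/(64\pi^2)$, which suffices. ∎

### A.5 Proof of Proposition 3.4

A sign with mean $u$ has entropy $\log2-\iota(u)$, where $\iota(u)=\sum_{j\ge1}u^{2j}/(2j(2j-1))$. Since $\iota(1)=\log2$,
$$u^2/2\le\iota(u)\le u^2/2+u^4/5.$$
Because $\|J\|_{\rm op}\le1$, the lower bound gives $f(m)+H(m)\le n\log2$ for all $m$. By (A.5), $F\le n\log2+2\sqrt n$.

Let $r\ge2$ and $\delta:=r^{-1/3}$. Draw $M$ from the density $\delta^{-1}\cos^2(\pi u/(2\delta))$ on $[-\delta,\delta]$. Given $M$, draw independent spins with mean $M$, and let $\hat M:=\mathbb E[M\mid X_1,\dots,X_r]$. Then $\mathbb Ef=(n-1)\mathbb E[M^2]/2$. By exchangeability, every $|S|\le r$ has
$$H_S\ge(n-r)\big(\log2-\mathbb E\,\iota(\hat M)\big).$$
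Using $|\hat M|\le\delta$ and $\mathbb E[M^2]-\mathbb E[\hat M^2]=\mathbb E[(M-\hat M)^2]$, we obtain
$$\liminf_{n\to\infty}\frac{F_r^\circ-F}n\ge\frac12\mathbb E[(M-\hat M)^2]-\frac{\delta^4}5.$$

By the van Trees inequality (Gill and Levit, 1995), the mean squared error is at least the reciprocal of the sum of the expected Fisher information of the sample and the Fisher information of the prior. The former is at most $r/(1-\delta^2)$ and the latter equals $\pi^2/\delta^2$. Their sum is at most $r(1+O(r^{-1/3}))$, and $\delta^4=r^{-4/3}$. ∎

### A.6 Proof of Theorem 3.5

By Lemma A.1, $\|J\|_{\rm op}\le\kappa:=C_0\beta$ with probability tending to one. We work on this event.

(i) For a fixed set $T_0$ with $|T_0|\ge\delta n/2$, the variable $\|A_{T_0}\|_F^2/2$ is chi-squared with $\binom{|T_0|}2$ degrees of freedom. It falls below $|T_0|^2/4$ with probability $e^{-\Omega(\delta^2n^2)}$. By a union bound over at most $2^n$ sets, with probability tending to one,
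$$\|J_{T_0}\|_F^2\ge\beta^2\delta^2n/8\qquad\text{whenever }|T_0|\ge\delta n/2.\tag{A.6}$$

Fix $S$ with $|S|\le(1-\delta)n$ and a value $x_S$, and put $T:=[n]\setminus S$. Let $Q$ be the law of $X_T$ given $X_S=x_S$ under $P$. Let $m$ be its mean and $\nu$ the product distribution with that mean. The difference $H_S(P)-H(P)$ is the average of $\mathrm{KL}(Q\|\nu)$ over $x_S$, and
$$F_r^\circ\ge V_r(P)=F+\min_{|S|\le r}\big(H_S(P)-H(P)\big).$$
It therefore suffices to show that $\mathrm{KL}(Q\|\nu)\ge cn$, with $c$ depending only on $\beta$ and $\delta$.

We separate $Q$ from $\nu$ with a conditionally centred statistic of the kind used by Chatterjee (2007). For $x\in[-1,1]^T$ and $i\in T$, let $\phi_i(x):=\sum_{j=1}^nJ_{ij}x_j$, with the coordinates in $S$ held at $x_S$. Define
$$\Psi(x):=\sum_{i\in T}\big(x_i-\tanh\phi_i(x)\big)\big(\phi_i(x)-\phi_i(m)\big).$$
The field $\phi_i$ does not depend on $x_i$. Under $Q$, the conditional mean of $X_i$ given the other spins is $\tanh\phi_i$, so $\mathbb E_Q\Psi=0$. Under $\nu$, $X_i$ is independent of $\phi_i$, which has mean $\phi_i(m)$. Hence
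$$-\mathbb E_\nu\Psi=\sum_{i,j\in T}J_{ij}\operatorname{Cov}_\nu(\tanh\phi_i,X_j).$$

For any function $g$, $\operatorname{Cov}_\nu(g,X_j)$ equals $1-m_j^2$ times the expectation of half the change in $g$ when $x_j$ goes from $-1$ to $1$. The mean value theorem and $|J_{ij}|\le\kappa$ now give
$$-\mathbb E_\nu\Psi\ge\sum_{i,j\in T}J_{ij}^2\,(1-m_j^2)\,\mathbb E_\nu\operatorname{sech}^2(|\phi_i|+2\kappa).\tag{A.7}$$

Let $T_0$ be the set of $i\in T$ for which both $\mathbb E_Q\phi_i^2$ and $\mathbb E_\nu\phi_i^2$ are at most $4\kappa^2/\delta$. Since $\sum_{i\in T}\phi_i(x)^2\le\kappa^2n$ for every $x$, each condition fails for at most $\delta n/4$ indices. Thus $|T_0|\ge\delta n/2$.

Put $\zeta:=\frac12\operatorname{sech}^2(\kappa\sqrt{8/\delta}+2\kappa)$. For $i,j\in T_0$, Markov's inequality shows that the expectation in (A.7) is at least $\zeta$. Together with the law of total variance, it also gives
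$$1-m_j^2=\operatorname{Var}_Q(X_j)\ge\mathbb E_Q\operatorname{sech}^2\phi_j\ge\zeta.$$
By (A.6) and (A.7),
$$\mathbb E_Q\Psi-\mathbb E_\nu\Psi\ge\zeta^2\beta^2\delta^2n/8.\tag{A.8}$$

It remains to bound this difference from above. The statistic $\Psi$ is the inner product of two vectors with lengths at most $2\sqrt n$ and $2\kappa\sqrt n$. As functions of $x$, they have Lipschitz constants $1+\kappa$ and $\kappa$. With $d_H$ the Hamming distance, all $x,x'\in\{\pm1\}^T$ therefore satisfy
$$|\Psi(x)-\Psi(x')|\le4\kappa(\kappa+2)\sqrt{n\,d_H(x,x')}.$$
Since $\nu$ is a product, the inequality of Marton (1986) provides a coupling of $Q$ and $\nu$ with $\mathbb E\,d_H\le\sqrt{|T|\,\mathrm{KL}(Q\|\nu)/2}$. By Jensen's inequality,
$$\mathbb E_Q\Psi-\mathbb E_\nu\Psi\le4\kappa(\kappa+2)\,n^{3/4}\,\mathrm{KL}(Q\|\nu)^{1/4}.$$
Comparing this with (A.8) gives $\mathrm{KL}(Q\|\nu)\ge cn$.

(ii) Run the proof of Theorem 2.4 for $t=n-r$ steps, starting from any set $S_0$ of size $2r-n$. The final set has size at most $r$. Let $T:=[n]\setminus S_0$, so that $|T|=2(n-r)$. At each step, the matrix $C$ in the proof of Lemma 2.3 vanishes outside $T\times T$. We may therefore replace $B$ by
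$$\tfrac12\|J_T\|_\star^2\le\tfrac12(\kappa|T|)^2=2\kappa^2(n-r)^2.$$
This gives $F_r-F\le2\kappa^2(n-r)$.

(iii) We have $\max_xf(x)\le\kappa n/2$. Lemma A.1 with $N=n$ and $\ell=r+2$ gives, with probability tending to one,
$$\frac1n\max_\mu\tilde{\mathbb E}f\ge\frac{\beta}{4\pi C_0\sqrt{(\ell/n)\log(en/\ell)}}.$$
The right-hand side tends to infinity. ∎

## References

S. R. Allen and R. O'Donnell. Conditioning and covariance on caterpillars. *IEEE Information Theory Workshop*, 2015.

F. Augeri. A transportation approach to the mean-field approximation. *Probability Theory and Related Fields*, 180, 2021. arXiv:1903.08021.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

S. Chatterjee. Estimation in spin glasses: a first step. *The Annals of Statistics*, 35(5), 2007.

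R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*, 2020.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.

V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019. arXiv:1808.07226.

F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

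K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.

G. Smirnov. MaxCut for MTP₂ covariances. arXiv:2609.10474, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51(7), 2005.

M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

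Y. Yoshida and Y. Zhou. Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems. *ITCS*, 2014.
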